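# Causal Mixture Models: A Short Proof of Local Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

When the slope of a linear mechanism varies between hidden groups, the data can reveal the direction of causation. The main theorem of Mameche, Kalofolias and Vreeken (NeurIPS 2025) makes this precise: for generic parameters, a latent-aware BIC almost surely comes to prefer the true structure to one with a wrong sink or a missing edge. We give a short, complete proof that handles both alternatives at once. Restricting the density to one coordinate axis shows that neither alternative can represent it, and Fatou's lemma turns this into a gap between the scores. The argument uses no BIC asymptotics, no consistency of parameter estimates, and no bounds on coefficients or variances.

## 1 Introduction

Score-based causal discovery ranks graphs by how well they explain the data, and it is reliable only if the true graph eventually comes out ahead. For a linear mechanism with Gaussian noise, $X\to Y$ and $Y\to X$ fit equally well. Mameche et al. [2025] observe that hidden heterogeneity can break this tie. In their causal mixture models, each mechanism is a mixture of linear regressions (MLR), and their Theorem 3.3 states that the corresponding BIC is locally consistent.

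To see why the tie breaks, let $X$ and $N$ be independent standard normal variables, and let a hidden fair coin decide between $Y=X+N$ and $Y=2X+N$. On the axis $y=0$, the joint density is

$$p(t,0)\ \propto\ e^{-t^2}+e^{-5t^2/2},$$

a sum of Gaussian curves of *two different widths*. If we reverse the edge or delete it, $X$ has no children. The coordinate $t$ then enters only through the mechanism of $X$, whose components all have *the same width*. So neither alternative can produce $p$.

The published proof takes another route. It first shows, by a measure-theoretic lemma, that a generic MLR is not Gaussian, and then treats the alternatives separately. For the wrong sink, it asserts that the true structure has the larger likelihood, which does not follow from non-Gaussianity alone (Appendix C). For the missing edge, it invokes the known asymptotics of BIC, whose classical form concerns curved exponential families [Haughton, 1988; Chickering, 2002] and not mixtures. We know of no other proof of the theorem.

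**Local Consistency in Two Steps** We replace these arguments by two short lemmas. The first is the comparison of widths above. The second bounds the limiting likelihood of any sequence of fitted models by that of a single model. They prove the theorem under an explicit genericity condition, against every graph in which the cause has no children, and with a score gap that grows linearly in the sample size.

Appendix A states the textbook facts that we use, and Appendix B contains the whole proof.

## 2 Causal Model

We work in the model of Mameche et al. [2025]. Collect the observed variables in $\mathbf W=(X_1,\dots,X_n,Y)$, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. For a node $j$ with parents $\mathbf{Pa}_j$, let $u(\mathbf w)=(1,\mathbf{pa}_j)$ list a constant and the parent coordinates of $\mathbf w$. An *MLR factor* for this node is a function

$$f(\mathbf w)=\sum_{k=1}^{K}\gamma_k\,\varphi_\sigma\big(w_j-\boldsymbol\beta_k^\top u(\mathbf w)\big),\qquad K\le K_{\max},\tag{1}$$

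where $\boldsymbol\gamma$ is a probability vector, $\sigma>0$, and the coefficients $\mathbf B=(\boldsymbol\beta_1,\dots,\boldsymbol\beta_K)$ are unrestricted. The index $k$ is the value of the latent mixing variable. At a source node, Eq. (1) is a Gaussian mixture with a common variance.

**Graphical Model** For a DAG $\mathcal G$ on $\mathbf W$, let $\mathcal M(\mathcal G)$ be the set of densities $\prod_j f_j$ with one MLR factor per node, each with its own parameters. Given a cause $X_l$, the theorem compares three graphs.

- The *correct structure* $\mathcal G_{\rm cs}$ has the edges $X_j\to Y$ for all $j$.
- The *wrong sink* $\mathcal G_{\rm ws}$ exchanges the roles of $X_l$ and $Y$.
- The *missing edge* $\mathcal G_{\rm me}$ omits $X_l\to Y$.

All we need about the last two is that $X_l$ has no children in either.

**Assumption 1** (Correct Specification)**.** The observations $\mathbf w^{(1)},\mathbf w^{(2)},\dots$ are i.i.d. with density $p\in\mathcal M(\mathcal G)$, where $\mathcal G$ is the true graph.

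This combines two standing assumptions of Mameche et al.: the factorisation in their Assumption 1, and the premise in their Section 4 that the fixed cap $K_{\max}$ covers the true numbers of components.

**Problem 1.** *Show that if $\mathcal G_{\rm cs}$ is the true graph, then it eventually outscores $\mathcal G_{\rm ws}$ and $\mathcal G_{\rm me}$.*

## 3 Theory

We use the oracle score $\mathrm{BIC}^{\rm ML}_{\hat Z}$ of Mameche et al. and write it as $\mathrm{BIC}$. Its sign is chosen so that larger is better, as in their theorem.

**Definition 3.1** (Latent-Aware BIC)**.** Given $r$ observations, $\mathrm{BIC}(\mathcal G)$ is the supremum of $2\sum_{i\le r}\log q(\mathbf w^{(i)})-d\log r$ over all choices of MLR factors for $\mathcal G$. Here $q$ is the product of the factors and $d$ is their number of parameters.

Since $K_{\max}$ is fixed, $d$ is bounded. Hence

$$\frac{\mathrm{BIC}(\mathcal G)}{2r}=L_r(\mathcal G)+o(1),\qquad\text{where}\quad L_r(\mathcal G)=\sup_{q\in\mathcal M(\mathcal G)}\frac1r\sum_{i\le r}\log q(\mathbf w^{(i)}).\tag{2}$$

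Write $\beta_{kl}$ for the coefficient of $X_l$ in component $k$ of the true factor of $Y$. We require that two of its components, labelled 1 and 2, satisfy

$$\gamma_1,\gamma_2>0\qquad\text{and}\qquad|\beta_{1l}|\ne|\beta_{2l}|.\tag{3}$$

**Theorem 3.2** (Score Gap)**.** *Let Assumption 1 hold, and let $X_l\to Y$ be an edge of $\mathcal G$ satisfying Eq. (3). If $X_l$ has no children in the DAG $\mathcal G'$, then almost surely*

$$\liminf_{r\to\infty}\frac{\mathrm{BIC}(\mathcal G)}{r}\ >\ \limsup_{r\to\infty}\frac{\mathrm{BIC}(\mathcal G')}{r}.$$

Mameche et al. call the parameters of an MLR *general* when they are drawn from a prior with $K\ge2$ under which, for each $K$, the marginals of $\mathbf B$ and $\boldsymbol\gamma$ are absolutely continuous with respect to Lebesgue measure (on the simplex, for $\boldsymbol\gamma$). The law of $\sigma$ is arbitrary. Their theorem is the following special case. Its printed statement has $\boldsymbol X\mid Y$ where their lemma and figures have the intended $Y\mid\boldsymbol X$.

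**Corollary 3.3** (Local Consistency; Theorem 3.3 of Mameche et al. [2025])**.** *Let Assumption 1 hold with true graph $\mathcal G_{\rm cs}$, and let $Y\mid\boldsymbol X\sim\mathrm{MLR}(\mathbf B,\boldsymbol\gamma,\sigma^2)$ have general parameters. Then almost surely, for all large $r$,*

$$\mathrm{BIC}(\mathcal G_{\rm cs})>\max\{\mathrm{BIC}(\mathcal G_{\rm ws}),\ \mathrm{BIC}(\mathcal G_{\rm me})\}.$$

Both results persist if the fitted families are made smaller, provided that the family of the true graph still contains $p$. They therefore also cover the variants with no intercepts, with Gaussian sources, or with one variance shared by all nodes.

## 4 Related Work

The theorem is due to Mameche et al. [2025], and both of our lemmas adapt known ideas. Our contribution is to reduce the theorem to them and to prove them directly in this setting.

**Multiple Environments** When the groups or contexts are observed, it is known that varying slopes with fixed noise variances reveal causal directions [Zhou et al., 2022; Ni, 2026, Sec. 8.3]. Closest to our first lemma, Ghoshal and Honorio [2019] find terminal vertices by comparing the diagonals of two precision matrices. Our widths correspond to these diagonal entries, read from the pooled density without group labels. Rolland et al. [2022] similarly recognise leaves by a constant second derivative of the log-density.

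**Mixture Identifiability** Separating Gaussian components by their tails is due to Teicher [1963]. Hu et al. [2018] study the direction of mixtures of additive noise models through differential equations. Hulsman et al. [2026] identify latent regimes through linear independence of the components. Both results concern population distributions and not scores.

**Likelihood Consistency** The classical method compactifies the parameter space and covers it by finitely many neighbourhoods with integrable envelopes [Wald, 1949; Kiefer and Wolfowitz, 1956]. Chen [2017] reviews it and shows how to confine the common variance of a normal mixture. Our second lemma keeps the idea of letting components escape to infinity. In place of the covering, it combines Skorokhod's representation with Fatou's lemma, a device used for log-concave likelihoods by Dümbgen et al. [2011].

## 5 Conclusion

Local consistency of the latent-aware BIC rests on one asymmetry. Along the axis of a childless variable, all Gaussian terms of the density have the same width, and along the axis of a cause with generic mixed slopes they do not. The resulting likelihood gap is of order $r$, so the penalty plays no role and any penalty of order $o(r)$ would do. The proof concerns the oracle score. We do not address the EM version, which Mameche et al. leave as a conjecture.

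## References

Jiahua Chen (2017). "Consistency of the MLE under mixture models". In: *Statistical Science* 32.1. arXiv:1607.01251.

David Maxwell Chickering (2002). "Optimal structure identification with greedy search". In: *Journal of Machine Learning Research* 3, pp. 507–554.

Richard M. Dudley (2002). *Real Analysis and Probability*. Cambridge University Press.

Lutz Dümbgen, Richard Samworth, and Dominic Schuhmacher (2011). "Approximation by log-concave distributions, with applications to regression". In: *Annals of Statistics* 39.2, pp. 702–730.

Asish Ghoshal and Jean Honorio (2019). "Direct estimation of difference between structural equation models in high dimensions". arXiv:1906.12024.

Dominique Haughton (1988). "On the choice of a model to fit data from an exponential family". In: *Annals of Statistics* 16.1, pp. 342–355.

Shoubo Hu, Zhitang Chen, Vahid Partovi Nia, Laiwan Chan, and Yanhui Geng (2018). "Causal inference and mechanism clustering of a mixture of additive noise models". In: *NeurIPS*. arXiv:1809.08568.

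Roel Hulsman, Carles Balsells-Rodas, and Sara Magliacane (2026). "Identifiable Markov switching models with instantaneous effects and exponential families". In: *ICML*. arXiv:2606.02231.

Jack Kiefer and Jacob Wolfowitz (1956). "Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters". In: *Annals of Mathematical Statistics* 27.4, pp. 887–906.

Sarah Mameche, Janis Kalofolias, and Jilles Vreeken (2025). "Causal mixture models: Characterization and discovery". In: *NeurIPS*.

Yang Ni (2026). "Causal discovery beyond conditional independence: Identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs". arXiv:2610.23543.

Paul Rolland, Volkan Cevher, Matthäus Kleindessner, Chris Russell, Dominik Janzing, Bernhard Schölkopf, and Francesco Locatello (2022). "Score matching enables causal discovery of nonlinear additive noise models". In: *ICML*.

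Henry Teicher (1963). "Identifiability of finite mixtures". In: *Annals of Mathematical Statistics* 34.4, pp. 1265–1269.

Abraham Wald (1949). "Note on the consistency of the maximum likelihood estimate". In: *Annals of Mathematical Statistics* 20.4, pp. 595–601.

Fangting Zhou, Kejun He, and Yang Ni (2022). "Causal discovery with heterogeneous observational data". In: *UAI*. arXiv:2201.12392.

## A Preliminaries

Besides the strong law of large numbers and Fatou's lemma, we use three general facts.

- **Empirical measures.** The empirical distributions of an i.i.d. sequence in Euclidean space almost surely converge weakly to the sampling distribution [Dudley, 2002, Thm. 11.4.1].
- **Skorokhod's representation.** If distributions $P_r$ on Euclidean space converge weakly to $P$, then some probability space carries $\mathbf W_r\sim P_r$ and $\mathbf W\sim P$ with $\mathbf W_r\to\mathbf W$ almost surely [Dudley, 2002, Thm. 11.7.2].
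- **Gibbs' inequality.** If $p$ and $q$ are densities of different distributions, $\mathbf W\sim p$, and $\mathbb E\log p(\mathbf W)$ is finite, then $\mathbb E\log q(\mathbf W)<\mathbb E\log p(\mathbf W)$.

## B Proof of Theorem 3.2

We first show that the alternative graph cannot represent the true density.

**Lemma B.1** (Two Widths)**.** *Under the hypotheses of Theorem 3.2, $p\notin\mathcal M(\mathcal G')$.*

*Proof.* Set $x_l=t$ and all other coordinates to $0$, and multiply out the factors of $p$. This gives a sum of terms $c\,e^{-at^2+bt}$ with $c>0$, one for each choice of a component of positive weight at every node. Switching the choice at $Y$ from 1 to 2 changes $a$ by $(\beta_{2l}^2-\beta_{1l}^2)/(2\sigma^2)\neq0$. So at least two values of $a$ occur.

In any $q\in\mathcal M(\mathcal G')$, the variable $t$ appears only in the factor of $X_l$. Its components share one variance, so the same expansion of $q$ has a single value of $a$.

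The functions $e^{-at^2+bt}$ with distinct pairs $(a,b)$ are linearly independent: in a nontrivial combination, the term with the least $a$, and among those the greatest $b$, dominates as $t\to\infty$. The terms of $p$ are positive and cannot cancel one another, so $p\ne q$. □

The next lemma passes from fitted factors to a limiting one. Every factor is bounded, so the expectations in its statement exist in $[-\infty,\infty)$.

**Lemma B.2** (Limits of Fits)**.** *Let $\mathbf W_r\to\mathbf W$ almost surely, where $\mathbf W$ has a density. Let $f_r$ be MLR factors for a fixed node $j$ and parent set. Then there is another such factor $f$ for which, along a subsequence,*

$$\limsup_r\ \mathbb E\log f_r(\mathbf W_r)\le\mathbb E\log f(\mathbf W).$$

*Proof.* Pass to a subsequence on which $K$ is constant, $\boldsymbol\gamma_r\to\boldsymbol\gamma$, $\sigma_r\to\sigma\in[0,\infty]$, and each component $k$ either

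- *converges*, meaning $\boldsymbol\beta_{k,r}\to\boldsymbol\beta_k$, or
- *escapes*, meaning $\|\boldsymbol\beta_{k,r}\|\to\infty$ and $\boldsymbol\beta_{k,r}/\|\boldsymbol\beta_{k,r}\|\to\mathbf v_k$.

Consider the residuals $R_{k,r}=|W_{r,j}-\boldsymbol\beta_{k,r}^\top u(\mathbf W_r)|$. A nonzero affine function of $\mathbf W$ vanishes with probability zero. So, almost surely, $R_{k,r}\to R_k:=|W_j-\boldsymbol\beta_k^\top u(\mathbf W)|>0$ if $k$ converges. If $k$ escapes, then $R_{k,r}\to\infty$ almost surely, because $\mathbf v_k^\top u(\mathbf W)\neq0$.

By Fatou's lemma, there is thus a $c>0$ with $\mathbb E\min_kR_{k,r}^2\ge2c$ for all large $r$. Bounding the mixture by its largest component gives

$$\mathbb E\log f_r(\mathbf W_r)\le-\log\sigma_r-c/\sigma_r^2.\tag{4}$$

If $\sigma\in\{0,\infty\}$, the right side tends to $-\infty$, and any $f$ will do.

Otherwise, let $f$ have the limiting parameters, with $\boldsymbol\beta_k=0$ for the escaping components. Almost surely,

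$$f_r(\mathbf W_r)\ \longrightarrow\sum_{k\text{ converges}}\gamma_k\,\varphi_\sigma(R_k)\ \le\ f(\mathbf W).$$

Since $\sigma>0$, the functions $\log f_r$ have a common upper bound $C$. Fatou's lemma applied to $C-\log f_r(\mathbf W_r)$ gives the claim. □

**Theorem 3.2** (Score Gap, restated)**.** *Let Assumption 1 hold, and let $X_l\to Y$ be an edge of $\mathcal G$ satisfying Eq. (3). If $X_l$ has no children in the DAG $\mathcal G'$, then almost surely $\liminf\mathrm{BIC}(\mathcal G)/r>\limsup\mathrm{BIC}(\mathcal G')/r$.*

*Proof.* The density $p$ is a finite mixture of nondegenerate Gaussians, so $h=\int p\log p$ is finite. Almost surely, $\frac1r\sum_{i\le r}\log p(\mathbf w^{(i)})\to h$ and the empirical distributions $P_r$ converge weakly to the law with density $p$. Fix a data sequence with both properties. Since $p\in\mathcal M(\mathcal G)$, we have $\liminf L_r(\mathcal G)\ge h$.

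By Skorokhod's representation, take $\mathbf W_r\sim P_r$ converging almost surely to $\mathbf W\sim p$, so that $L_r(\mathcal G')=\sup_{q\in\mathcal M(\mathcal G')}\mathbb E\log q(\mathbf W_r)$. Along a subsequence, choose $q_r\in\mathcal M(\mathcal G')$ with $\mathbb E\log q_r(\mathbf W_r)\to\limsup L_r(\mathcal G')$. Apply Lemma B.2 to each factor of $q_r$ in turn, passing to further subsequences, and add the inequalities. This yields $q\in\mathcal M(\mathcal G')$ with

$$\limsup L_r(\mathcal G')\le\mathbb E\log q(\mathbf W).\tag{5}$$

By Lemma B.1, the continuous densities $p$ and $q$ differ. Gibbs' inequality makes the right side of Eq. (5) strictly smaller than $h$, and Eq. (2) completes the proof. □

*Proof of Corollary 3.3.* For each $K\ge2$, Eq. (3) fails only if $\boldsymbol\gamma$ lies on the boundary of the simplex or $\mathbf B$ lies on one of the hyperplanes $\beta_{1l}=\pm\beta_{2l}$. These are Lebesgue null sets and there are countably many $K$, so Eq. (3) holds almost surely. Apply Theorem 3.2 with $\mathcal G'=\mathcal G_{\rm ws}$ and $\mathcal G'=\mathcal G_{\rm me}$. □

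## C Limitations

The following examples mark the limits of the theorem. The proof does not depend on them.

**Non-Gaussianity Is Not Enough** Let $X\sim\mathcal N(0,1)$ and $Y=\pm\rho X+N$, with a fair sign, $0<\rho<1$, and $N\sim\mathcal N(0,1-\rho^2)$, all independent. Then $Y\mid X$ is a non-Gaussian MLR, yet $p(x,y)=p(y,x)$. The scores of the two directions are exchangeable, so the true one wins with probability at most $1/2$ for every $r$. The absolute values in Eq. (3) are therefore needed.

**The Law of the Cause Matters** Assumption 1 cannot be weakened to a condition on $Y\mid\boldsymbol X$ alone. Let $K_{\max}=3$, and let $Y\mid X$ be an MLR with two fixed nonzero slopes $\beta_1,\beta_2$, no intercepts, and $\sigma=1$. For $\delta\le1/6$, let $X=J/\sqrt\delta+\sqrt\delta\,U$. Here $U$ is uniform on $[-1,1]$, and $J$ independently takes each of the values $1,2,3$ with probability $\delta/3$ and is otherwise $0$.

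Any three means leave one of the four clusters of $X$ at distance at least $1/(3\sqrt\delta)$, and each cluster eventually holds at least a fraction $\delta/4$ of the data. So Eq. (4) holds for every source factor of $X$ with $c=1/72$. The factor of $Y$ contributes at most $0$ in the limit, by Lemma B.2 and Gibbs' inequality given $X$. Thus $\limsup L_r(X\to Y)$ is bounded above uniformly in $\delta$.

In the reverse direction, fit $Y$ by $\mathcal N(0,1)$. Fit $X$ by the lines $x=0$, $x=y/\beta_1$ and $x=y/\beta_2$, with equal weights and variance $\delta$. Since $\mathbb EY^2=O(1)$ and the smallest squared residual has mean $O(\delta)$, the expected log-likelihood is at least $\frac12\log(1/\delta)-O(1)$. For small $\delta$, the wrong direction wins.

**Global Consistency** We do not claim Corollary 3.4 of Mameche et al., which compares arbitrary graphs. Under their Definition 3.1, it requires every graph whose implied independencies hold to outscore every graph whose implied independencies do not. Read literally, this fails.

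To see this, take $(X,Y)$ as in the Introduction and an independent Gaussian pair $(U,V)$ with correlation $\rho\ne0$. The graph with edges $Y\to X$ and $U\to V$ implies only true independencies, while the graph with the single edge $X\to Y$ does not. By Theorem 3.2, there is a $\kappa>0$, not depending on $\rho$, such that with positive probability the reversal eventually costs more than $\kappa r$. By Eq. (5) and Gibbs' inequality, the edge $U\to V$ gains at most $-r\log(1-\rho^2)+o(r)$. For small $\rho$, the second graph therefore wins on that event.

What our proof does give for arbitrary graphs is that $\mathcal G$ eventually outscores $\mathcal G'$, almost surely, whenever $p\in\mathcal M(\mathcal G)\setminus\mathcal M(\mathcal G')$. It says nothing about two graphs that both represent $p$.
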